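# Fast-Forwarded Graph Propagation on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition probabilities, Personalized PageRank and heat kernel PageRank are, after truncation, mixtures of the first $L$ powers of a random-walk matrix. At most $1/\delta$ entries of such a vector exceed $\delta$. Nevertheless, the general algorithms for estimating these entries either pay a factor of $L$ in every query or store about $n/\delta$ precomputed endpoints.

We show that both costs can be avoided. Consider any directed graph with $n$ nodes and $m$ edges, and let $L$ and $1/\delta$ be polynomial in $n$. In $mL\cdot n^{o(1)}$ expected time we build an index of size $m\cdot n^{o(1)}$. With high probability, it then estimates any such mixture, with constant relative error above $\delta$, in $n^{o(1)}/\delta$ time after reading the query. The weights and the start distribution are chosen at query time. Underlying this is a sampler for arbitrary Markov chains: given a state and a time $t\le L$, it returns a fresh, independent, pointwise-approximate sample of the $t$-step distribution in $n^{o(1)}$ time. A lower bound shows that the index size is optimal up to the subpolynomial factor.

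## 1 Introduction

Many proximity queries ask where a random walk ends. Let $G=(V,E)$ be a directed, possibly weighted graph with $n$ nodes and $m$ edges, in which every node has an out-edge. Let $P$ be its row-stochastic transition matrix. Then $P^t(s,v)$ is the probability that a walk from $s$ is at $v$ after exactly $t$ steps.

**Graph propagation.** Wang et al. [16] brought many proximity measures under one formula, $\pi=\sum_i w_iM^ix$, where $M$ is a degree-normalized adjacency matrix. We focus on its random-walk form

$$\pi=\sum_{i=0}^{L}w_i\,(P^\top)^i x, \tag{1}$$

where $w$ and $x$ are probability vectors. A point mass $w$ gives the $L$-hop transition probabilities. Geometric weights give Personalized PageRank (PPR), and Poisson weights give heat kernel PageRank (HKPR), once their tails are cut off.

**Definition 1.1.** A vector $\hat\pi$ is a *$\delta$-approximation* of $\pi$ if $|\hat\pi(v)-\pi(v)|\le\frac1{10}\max\{\pi(v),\delta\}$ for every $v$.

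This implies the relative-error guarantee of [16].

**Motivations.** Wang et al. asked for one algorithm that handles all weight sequences at a cost close to the output size, which for (1) can be $\Theta(1/\delta)$. Their algorithm, AGP, achieves this when the weights decay so fast that $L=O(\log(1/\delta))$. That assumption excludes long walks, large heat kernel times and small teleport probabilities.

Without it, AGP and plain Monte Carlo both pay at least a factor of $L$. The usual ways to remove this factor need either an undirected graph or geometric weights. On a directed graph, the distributions at times $t$ and $t+1$ can have disjoint supports, so the length of the walk cannot be treated approximately. This leaves the following question.

> *Can an index about as large as the graph answer every query of the form (1), on every directed graph, in time close to $1/\delta$?*

**Contributions.** We show that it can. Call two distributions $p,p'$ *$(\varepsilon,\eta)$-close* if, for all sets $S$,

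$$p(S)\le e^\varepsilon p'(S)+\eta\quad\text{and}\quad p'(S)\le e^\varepsilon p(S)+\eta .$$

For a size parameter $N$, write

$$\Lambda=\exp\!\big(O\big((\log N)^{2/3}(\log\log N)^{1/3}\big)\big)=N^{o(1)}.$$

**Theorem 1.2 (sampling).** *Let $P$ be any Markov chain with $n$ states and $m$ nonzero transitions. Let $L\ge1$, $\varepsilon\in(0,1)$ and $N\ge\max\{n,L,1/\varepsilon\}$. In expected time $(m+n/\varepsilon^2)L\Lambda$, one can build a read-only index of $(m+n/\varepsilon^2)\Lambda$ words that has the following property with probability at least $1-1/N$. For every state $s$ and every $0\le t\le L$, a query takes time $\Lambda$ and returns a state whose law, over the query's own random choices, is $(\varepsilon,1/N)$-close to $P^t(s,\cdot)$.*

No reversibility, mixing or degree assumption is made. Queries do not use up the index, so one index supplies any number of independent samples.

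**Theorem 1.3 (propagation).** *Let $N\ge\max\{n,L,100\}$, and take a successfully built index with $\varepsilon=1/100$. Given probability vectors $w,x$ and a threshold $100/N\le\delta\le1$, one can compute a $\delta$-approximation of (1) with probability at least $1-1/N$. The time is $\Lambda/\delta$, plus the time to read the nonzero entries of $w$ and $x$.*

**Table 1.** Methods that handle (1) for all weights on all directed graphs.

| Method | Index size | Query time |
|---|---|---|
| Power iteration | none | $O(mL)$ |
| Monte Carlo | $O(m)$ | $\tilde O(L/\delta)$ |
| AGP [16] | $O(m)$ | $\tilde O(L^3/\delta)$ |
| Refined AGP [19] | $O(m)$ | $\tilde O(L^2/\delta)$ |
| Stored endpoints, after [10] | $\tilde O(n/\delta)$ | $\tilde O(1/\delta)$ |
| **Theorem 1.3** | $m\Lambda$ | $\Lambda/\delta$ |

Section 5 shows that an $S$-bit index forces $\Omega(\min\{L/\delta,\ m/(S\delta),\ m\})$ probes, so almost-linear space is necessary in general.

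The results have two main limits. Preprocessing costs as much as $N^{o(1)}$ runs of power iteration. For normalizations other than the random-walk one, we obtain a bound (Section 4) that need not match the output size.

## 2 Preliminaries and Related Work

We count operations on real numbers and draws of uniform random numbers at unit cost. From now on, measures are row vectors and functions are column vectors. A product such as $\chi\mu$ is taken entrywise and is a measure.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mu$ | stationary measure, with $\mu\ge1$ |
| $P^*(v,u)=\mu(u)P(u,v)/\mu(v)$ | time-reversed chain |
| $f_t(u,v)=P^t(u,v)/\mu(v)=P^{*t}(v,u)/\mu(u)$ | transition density |
| $B=2^{\lceil(\log N)^{2/3}(\log\log N)^{1/3}\rceil}$ | branching factor |
| $\lambda=\lceil c_0\ln N\rceil$ | $c_0$ is a large constant |

A quantity is *negligible* if it is at most $N^{O(1)}e^{-\Omega(\lambda)}$, with hidden constants that do not depend on $c_0$. We write $\xi$ for any negligible quantity, and "whp" for "except with negligible probability". By choosing $c_0$ last, we can make all these quantities smaller than any fixed power of $1/N$. We may assume that $N$ is large.

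**Local propagation.** AGP [16] advances one level at a time and randomly rounds small amounts of mass. Zhao et al. [19] save one factor of $L$. On undirected graphs, Chebyshev expansions reduce the number of levels [18]. For undirected PPR with degree-normalized error, recent index-free algorithms reduce [7] or remove [12] the polynomial dependence on the teleport probability. On directed graphs, Section 5 rules out such gains for (1) without an index.

**Global algorithms.** Near-linear time suffices for directed PageRank [6] and for undirected heat kernels [14]. Powers of directed walks can be sparsified in norms weighted by the stationary distribution [1]. These methods work with full-length vectors, and do not give query time close to $1/\delta$.

**Stored walks.** Precomputed endpoints are used in [10, 17], and stored segments are stitched together in [2, 8]. One random pointer per node and per power of two gives a correctly distributed endpoint in $O(\log L)$ time. However, it gives the same endpoint on every query. Estimating (1) in this way takes $\tilde O(1/\delta)$ independent copies, as in Table 1. Biswas, Pyne and Rubinfeld [5] give fast access to long walks on structured families such as expanders and abelian Cayley graphs.

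**Borrowed ideas.** Reusing the entropy of a walk's current state goes back to Raz and Reingold [15]. Lemma 4.1 combines a self-normalized martingale bound in the style of [4] with an entropy argument in the style of [3]. Our rounding is a stratified relative of the rounding in [16]. The notion of closeness and its composition come from differential privacy [9]. The lower bound is a help-bit argument in the style of [13].

## 3 Basic Propagation

This section sets up a normalization, a rounding procedure, and the recursion that Section 4 accelerates.

**Assumption 3.1.** We know a measure $\mu$ with $\mu P=\mu$, $\mu\ge1$ entrywise, and $\|\mu\|_1\le N^5$.

Appendix A.2 shows that adding one state achieves this for every chain. The *density* of a measure $\nu$ is the function $\nu/\mu$. Multiplication by $P$ never increases the maximum density.

**Rounding.** Let $J$ be a nonnegative $n\times n$ matrix and let $\Gamma\ge1$. Let $\alpha,\beta$ be positive vectors with $\max\beta/\min\beta\le N^{O(1)}$. We define the random matrix $\hat J=\mathrm{Round}(J,\alpha,\beta,\Gamma)$ as follows.

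Split $V$ into the classes $V_y=\{v:2^y\le\beta(v)<2^{y+1}\}$. For each row $u$ and each class, make $\lceil\Gamma\alpha(u)J(u,V_y)/2^y\rceil$ independent draws of $v\in V_y$, with probabilities proportional to $J(u,v)$. Share the mass $J(u,V_y)$ equally among these draws.

Three properties follow directly.

- **(R1)** $\mathbb E\hat J=J$, and $\hat J$ has the same row sums as $J$.
- **(R2)** A draw landing on $(u,v)$ adds at most $\beta(v)/(\Gamma\alpha(u))$ to that entry.
- **(R3)** There are at most $O(n\log N)+2\Gamma\sum_v(\alpha J)(v)/\beta(v)$ draws.

We only round diagonal rescalings of powers $R^t$, where $R\ge0$ has $O(m)$ nonzero entries. For each class, a backward dynamic program and alias tables take $O(mt)$ time. After that, each draw takes $O(t)$ time.

**Basic recursion.** To walk for $t\le B^j$ steps, cut time into at most $B$ *windows* of length $\ell=B^{j-1}$, and treat each window recursively. This makes about $B$ calls per level and costs $O(t)$ in total. Our aim is to replace all but $B^{o(1)}$ of these calls by table lookups.

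## 4 Fast-Forwarded Propagation

**A failed attempt: jumping with stored endpoints.** Suppose each node stores $\Gamma$ endpoints of $\ell$-step walks. A jump from one known node then has only $\Gamma$ outcomes. If the walk is already spread over many nodes, however, their stored endpoints pool together. The jump is then accurate, provided that the true walk does not spread much further during those $\ell$ steps. This suggests walking honestly for a while and then jumping.

Consider a directed cycle of length $n$, in which each node exits with probability $1/n$ to its own absorbing node. At time $n$, every exit has probability $\Theta(1/n)$. A short honest prefix leaves almost all the mass on one node, so a jump from there misses almost every exit. Storing every pair of a start and an exit takes quadratic space.

A jump must therefore stop where the walk may suddenly spread, and it must locate that place without listing all pairs. The walk must also recognize when it is spread enough to jump. We address these needs with marks, hops and witnesses.

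Fix a level $j\ge1$, and put $\ell=B^{j-1}=2^p$. Everything below is built separately for each level.

**Marks.** For an edge $(u,v)$ and a time $t\ge0$, let

$$d_t(u,v)=\tfrac12\big\|P^{*t}(u,\cdot)-P^{*(t+1)}(v,\cdot)\big\|_1,$$

$$q_t(u,v)=d_t(u,v)^2+\sum_{u'}P^*(v,u')\,d_t(u',v)^2 .$$

Thus $d_t$ measures how much one step changes what the current node says about the position $t$ steps earlier. Both $d_t$ and $q_t$ are nonincreasing in $t$, because $P^*$ contracts total variation.

For each *look-back* $h\in\{1,\dots,B\}$, we compute $\hat q_h$ with $q_{h\ell}\le\hat q_h\le4q_{h\ell}$ (Appendix A.3). Set

$$Q_h(u,v)=P(u,v)\exp\!\Big(-\lambda^2\hat q_h(u,v)-\frac1{B\ell}\Big).$$

A step along $(u,v)$ is *marked* with probability $1-Q_h(u,v)/P(u,v)$. So $Q_h$ is the matrix of unmarked steps.

**Hops.** A hop advances to the end of the window or through the first marked step, whichever comes first. Write $Q=Q_h$. Let $\kappa_i=\mathbf 1-Q^{2^i}\mathbf 1$ be the probability of a mark within $2^i$ steps. Then

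$$\kappa_{i+1}=\kappa_i+Q^{2^i}\kappa_i\qquad\text{and}\qquad\kappa_i\ge1/(2B\ell).$$

Define

$$J_p=Q^\ell,\qquad J_i(u,v)=\frac{Q^{2^i}(u,v)\,\kappa_i(v)}{\kappa_{i+1}(u)}\quad(0\le i<p).$$

The index stores the *hop tables*

$$\hat J_p=\mathrm{Round}(J_p,\mu,\mu,\Gamma),\qquad \hat J_i=\mathrm{Round}(J_i,\mu\kappa_{i+1},\mu\kappa_i,\Gamma).$$

In each case $\alpha J\le\beta$, so by (R3) a table has $O(n(\Gamma+\log N))$ entries. We store independent tables for every window number $c<B$ and every $h$.

> **Algorithm 1: $\mathrm{Hop}_{c,h}(u)$**
>
> 1. With probability $\hat J_p(u,v)$, return $(v,\ell)$, unmarked. With the remaining probability $\kappa_p(u)$, set $\tau\gets0$ and continue.
> 2. For $i=p-1,\dots,0$: with probability $\hat J_i(u,v)$, set $u\gets v$ and $\tau\gets\tau+2^i$. With the remaining probability $\kappa_i(u)/\kappa_{i+1}(u)$, change nothing.
> 3. Draw $v$ with probability $(P-Q)(u,v)/\kappa_0(u)$. Return $(v,\tau+1)$, marked.

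With unrounded tables, this is an exact binary search for the first mark. The elapsed time is kept in a register, so the tables do not depend on it.

**Witnesses.** Let $\theta_k=2B^{-k}$, and let $K$ be the least integer with $\theta_K\le N^{-5}B^{-3}$. For $1\le k\le K$, nodes $x,u$, and $1\le i,h\le B$, define the *overlap*

$$\mathrm{ov}(\theta)=\sum_{y:\ f_{i\ell}(x,y)\ge\theta}\min\big\{P^{*h\ell}(u,y),\ B^3\theta_k\,\mu(y)\big\}.$$

It is large when the reverse walk from $u$ spreads over nodes that the forward walk from $x$ covers with density at least $\theta$. Lemma 4.2 provides a fixed test with the following behavior:

$$\text{it accepts if }\mathrm{ov}(\theta_k)\ge\tfrac25,\qquad\text{it rejects if }\mathrm{ov}(\theta_k/2)<\tfrac15. \tag{2}$$

Let $X_c$ be the position at *checkpoint* $c$, that is, after $c$ windows. For $a<b<c$, we say that $[b,c]$ *passes for $(k,a)$* if the test accepts with $x=X_a$, $u=X_c$, $i=b-a$ and $h=c-b$. Two intervals are *non-overlapping* if they share at most an endpoint.

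Put $r=2\lambda(\log_2B+1)$. A triple $(k,a,b)$ is a *witness at $c$* if both conditions below hold.

- **(W1)** The interval $[b,c]$ passes for $(k,a)$.
- **(W2)** Some $r$ non-overlapping intervals inside $(a,c]$ pass for $(k,a)$.

Condition (W1) bounds the density from below until the next mark. Condition (W2) bounds it from above.

> **Algorithm 2: $\mathrm{Walk}(j,s,t)$, for $0\le t\le B^j$**
>
> 1. If $j=0$, take $t$ steps of $P$ and return the position.
> 2. Set $\ell\gets B^{j-1}$ and $X_0\gets s$.
> 3. For $c=0,\dots,\lfloor t/\ell\rfloor-1$:
>    - If there is no witness at $c$, set $X_{c+1}\gets\mathrm{Walk}(j-1,X_c,\ell)$.
>    - Otherwise, choose a witness $(k,a,b)$ with least $b$, breaking ties by a fixed rule. Run $(v,\tau)\gets\mathrm{Hop}_{c,c-b}(X_c)$. Set $X_{c+1}\gets v$ if the hop is unmarked, and $X_{c+1}\gets\mathrm{Walk}(j-1,v,\ell-\tau)$ if it is marked.
> 4. Return $\mathrm{Walk}(j-1,X_{\lfloor t/\ell\rfloor},\,t\bmod\ell)$.
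>
> An invocation that is about to exceed $C$ recursive calls returns $s$ instead. The budget $C$ is given by Lemma 4.4.

**Analysis.** We state five lemmas here and prove them in the appendix. The first says that marks catch every sharp drop in density and are nevertheless rare. For $\chi:V\to[0,1]$, write $\chi_t=P^{*t}\chi$. This is the density of $(\chi\mu)P^t$.

**Lemma 4.1.**

*(a) Let $\nu$ be a measure of mass at most $1$ supported on $\{\chi_{h\ell}\ge1/5\}$. For every $\tau\ge0$, the measure $\nu Q_h^\tau$ gives negligible mass to $\{\chi_{h\ell+\tau}<1/10\}$.*

*(b) Let $Y_0,Y_1,\dots$ be the walk from any start. Given the path, flag each step $t<B\ell$ independently, with probability at most $4\lambda^2q_t(Y_t,Y_{t+1})+1/(B\ell)$. The number of flagged steps is $O(\lambda^4)$, both whp and in expectation.*

The overlap compares two sets of similar $\mu$-measure, so a small shared sample of nodes can estimate it.

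**Lemma 4.2.** *In expected time $m\ell B^{O(1)}$, one can build a structure of size $nB^{O(1)}$ that whp satisfies (2) for all arguments. Each test is deterministic and takes $B^{O(1)}$ time.*

From now on we fix correct values $\hat q_h$ and a correct test. Let $\hat W_{c,h}$ be the transition matrix of $\mathrm{Hop}_{c,h}$ followed by an exact walk to the end of the window.

**Lemma 4.3.** *Let $0<\varepsilon_0<1$, and let $\Gamma$ be a large enough constant times $\lambda^{11}/\varepsilon_0^2$. Fix $\chi,g:V\to[0,1]$. Fix a measure $\nu\le\Phi\mu$ of mass at most $1$ supported on $\{\chi_{h\ell}\ge1/5\}$. Then, whp over the tables of $\mathrm{Hop}_{c,h}$,*

$$\big|\nu\hat W_{c,h}\,g-\nu P^\ell g\big|\le\varepsilon_0\,\Phi\cdot(\chi\mu)P^{(h+1)\ell}g+\xi .$$

To isolate one level, we use two variants of Algorithm 2, neither of which has a budget. The *one-level process* answers its recursive calls exactly. The *ideal process* also uses unrounded tables, so it is the true random walk.

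**Lemma 4.4.** *There is a bound $C=\lambda^{O(K)}$ such that, from every start, the ideal process whp makes at most $C$ recursive calls.*

The reason is that a walk which stays above density $\theta_k$ soon acquires witnesses at that density. Before it does, its time splits into a few stretches that stay above $\theta_{k-1}$.

**Lemma 4.5.** *Let $0<\varepsilon'\le1/4$, and choose $\Gamma$ for $\varepsilon_0=\varepsilon'/(4KB^7)$. Whp over the hop tables, the following holds for all $s,z$ and $t\le B\ell$. The one-level process returns $z$ with probability $(1\pm\varepsilon')P^t(s,z)\pm\xi$, and it makes more than $C$ recursive calls with negligible probability.*

Each level multiplies the running time and the error by about $C$, where the basic recursion multiplied the time by $B$. Theorems 1.2 and 1.3 follow; see Appendix A.8.

**Other propagation matrices.** Let $M\ge0$, and suppose that a vector $z\ge\mathbf 1$ with $z^\top M\le\rho z^\top$ is known at preprocessing time. Define

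$$P(u,v)=\frac{z(v)M(v,u)}{\rho\,z(u)},$$

and send the missing probability to a sink. For $w,x\ge0$, put $Z=\langle z,x\rangle\sum_{i\le L}w_i\rho^i$. Then $\sum_{i\le L}w_iM^ix$ has entries $Z\pi'(v)/z(v)$, where $\pi'$ has the form (1).

If $100/N\le\delta/Z\le1$, Theorem 1.3 with threshold $\delta/Z$ gives a $\delta$-approximation in time $\Lambda Z/\delta$. For example, the symmetrically normalized adjacency matrix of an unweighted undirected graph admits $z(v)=\sqrt{d_v}$ and $\rho=1$. In general $Z$ can exceed $\|\pi\|_1$.

## 5 Lower Bound

A *probe* asks for a degree, an in-neighbor, an out-neighbor, or the presence of an edge. We allow unlimited preprocessing, and reading the index is free.

**Theorem 5.1.** *Let $L\ge3$, $1000/m\le\delta\le1/4$ and $1\le S\le m/1000$. Consider a scheme with an $S$-bit index for directed graphs with at most $m$ edges. Suppose that, given $s$, it estimates each entry of $P^L(s,\cdot)$ above $\delta$ within relative error $1/10$ with probability $0.99$. Then some query makes*

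$$\Omega\big(\min\{L/\delta,\ m/(S\delta),\ m\}\big)$$

*probes in expectation.*

For example, take $L=m$ and constant $\delta$. Query time $m^{o(1)}$ then requires $S\ge m^{1-o(1)}$. The proof is in Appendix A.9.

## 6 Conclusion

An almost-linear index removes the polynomial dependence on depth from random-walk propagation queries, for all weights and all directed graphs. The bounds are asymptotic, and we make no claim about practical speed. Three questions remain open. Can the index be built in almost-linear time? Can $\Lambda$ be made polylogarithmic? Can the output size be matched for the other normalizations of [16]?

## A Proofs

### A.1 Three elementary facts

**Concentration.** Let $Z$ be a sum of independent variables in $[0,U/\Gamma]$ with $\mathbb EZ\le U$. For $0<\gamma\le1$, Chernoff's bound gives

$$\Pr\big[|Z-\mathbb EZ|>\gamma U\big]\le2e^{-\gamma^2\Gamma/3}. \tag{3}$$

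**Change of start.** The *stationary walk* starts from $\mu/\|\mu\|_1$. Read backward from any fixed time, it is a Markov chain with matrix $P^*$. An event that has probability $\zeta$ for the stationary walk has probability at most $N^5\zeta$ from any fixed start.

**Interval classes.** An interval of checkpoints has *class* $i$ if its length lies in $[2^i,2^{i+1})$. There are at most $\log_2B+1$ classes. So any $r$ non-overlapping intervals include $2\lambda$ of one class.

The right endpoints of non-overlapping class-$i$ intervals are at least $2^i$ apart. Hence at most two of them lie in $(b,c]$, whenever $[b,c]$ also has class $i$.

### A.2 Justification of Assumption 3.1

Let $P_0$ be the given chain on $V_0$. Put $\vartheta=1-1/(2L)$ and $T=\lceil2L\ln(2n)\rceil$. On $V_0$, define

$$\mu=\sum_{i<T}\vartheta^i\mathbf 1^\top P_0^i,\qquad \sigma=\mu-\vartheta\mu P_0=\mathbf 1^\top-\vartheta^T\mathbf 1^\top P_0^T .$$

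Then $\mu\ge1$ and $1/2\le\sigma\le1$. Computing both takes $O(mT)$ time.

Add a state $\star$ with $\mu(\star)=nLN^2$. For $u,v\in V_0$, set

$$P(u,v)=\vartheta P_0(u,v),\qquad P(u,\star)=1-\vartheta,\qquad P(\star,v)=\sigma(v)/\mu(\star).$$

The remaining probability at $\star$ goes on a self-loop. The equation $\mu P=\mu$ holds on $V_0$ by the definition of $\sigma$, and at $\star$ by conservation of mass. Also $\|\mu\|_1\le2nL+nLN^2\le N^5$.

Let $s\in V_0$ and $t\le L$. The walk leaves $\star$ within $t$ steps with probability at most $N^{-2}$. So on $V_0$, the measure $P^t(s,\cdot)$ equals $\vartheta^tP_0^t(s,\cdot)$ plus a measure of mass at most $N^{-2}$. Moreover $\vartheta^t\ge1/2$.

Now take a sampler that is $(\varepsilon/4,N^{-2})$-close for $P$. Repeat it until it avoids $\star$, at most $O(\log N)$ times. The result is $(\varepsilon/2,O(N^{-2}))$-close to $P_0^t(s,\cdot)$. It therefore suffices to construct such a sampler for $P$.

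### A.3 Computing the marks, and proof of Lemma 4.1

We use Indyk's sketch [11]. For a fixed vector $y$ and $\lambda$ independent vectors $\zeta$ with independent standard Cauchy entries, the median of $|\langle y,\zeta\rangle|$ is within a factor $\sqrt2$ of $\|y\|_1$, with probability $1-e^{-\Omega(\lambda)}$.

Computing $P^{*t}\zeta$ for all $t\le B\ell+1$ takes $O(\lambda mB\ell)$ time. After rescaling, this whp gives estimates in $[d_{h\ell},2d_{h\ell}]$ for all edges and all $h$. These estimates define $\hat q_h$.

**(a)** Every real $y$ satisfies $e^{y-y^2}\le1+y+y^2$. For $y\ge-1/2$, this follows from $\ln(1+y)\ge y-y^2$. For $y<-1/2$, the left side is below $3/4$ and the right side is at least $3/4$. Hence a random variable $y$ with mean zero satisfies

$$\mathbb E\,e^{y-y^2-\mathbb Ey^2}\le1 .$$

Fix $v$ and $t\ge h\ell$. Draw $u\sim P^*(v,\cdot)$, and set $y=\lambda(\chi_t(u)-\chi_{t+1}(v))$. Then $\mathbb Ey=0$ and $|y|\le\lambda d_t(u,v)$. Therefore $y^2+\mathbb Ey^2\le\lambda^2\hat q_h(u,v)$, and

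$$\sum_u\mu(u)e^{\lambda\chi_t(u)}Q_h(u,v)\le\mu(v)e^{\lambda\chi_{t+1}(v)} .$$

The hypothesis and $\mu\ge1$ give $\nu\le\mu e^{\lambda(\chi_{h\ell}-1/5)}$. By induction, $\nu Q_h^\tau\le\mu e^{\lambda(\chi_{h\ell+\tau}-1/5)}$. The mass in question is thus at most $N^5e^{-\lambda/10}$.

**(b)** Let $H_t(v)\in[0,\ln n]$ be the entropy of $P^{*t}(v,\cdot)$. The law $P^{*(t+1)}(v,\cdot)$ is the mixture of the laws $P^{*t}(u,\cdot)$ with weights $P^*(v,u)$. Pinsker's inequality therefore gives

$$\sum_uP^*(v,u)\,q_t(u,v)=2\sum_uP^*(v,u)\,d_t(u,v)^2\le H_{t+1}(v)-(P^*H_t)(v).$$

For the stationary walk read backward, this telescopes. For every $t'$,

$$\mathbb E\Big[\sum_{t<t'}q_t(Y_t,Y_{t+1})\ \Big|\ Y_{t'}\Big]\le\ln n .$$

Each term is at most $2$. By Markov's inequality and the strong Markov property of the reversed walk, the sum over $t<B\ell$ exceeds $\lambda(2\ln n+2)$ with probability at most $2^{-\lambda}$.

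After a change of start, the flag probabilities whp sum to $O(\lambda^4)$. Now apply (3). The bound in expectation follows because there are at most $B\ell\le N^2$ steps. ∎

### A.4 Proof of Lemma 4.2

Fix $k$, and write $\theta=\theta_k$ and $\bar\theta=B^3\theta$. Make each node $y$ a *center* independently with probability $p_y=\min\{1,\lambda\bar\theta\mu(y)\}$.

For each $t\in\{\ell,2\ell,\dots,B\ell\}$, round the center rows of $P^t$ and of $P^{*t}$, using $\alpha=\mathbf 1$, $\beta=\theta\mu/20$ and $\lambda$ in place of $\Gamma$. By (R3) and stationarity, the expected number of draws is $O(n\lambda^2B^3)$ for each $t$.

Dividing by $\mu$ gives estimates of $f_t(y,u)$ and $f_t(x,y)$ for every center $y$. By (R2) and (3), whp they all satisfy

$$|\hat f-f|\le0.1\max\{f,\theta/20\}.$$

For each $t$, node $u$ lists the centers with $\hat f_t(y,u)\ge\theta/10$, and node $x$ lists the centers with $\hat f_t(x,y)\ge0.9\,\theta$. Every listed center has true density at least $\theta/20$. The nodes of such density have $\mu$-measure at most $20/\theta$, so whp every list has length $O(\lambda B^3)$.

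The test accepts if

$$\widehat{\mathrm{ov}}=\sum_{y\text{ in both lists}}\frac{\mu(y)}{p_y}\min\{\hat f_{h\ell}(y,u),\bar\theta\}\ \ge\ \frac14 .$$

To analyze it, consider the sum of $\frac{\mu(y)}{p_y}\min\{f_{h\ell}(y,u),\bar\theta\}$ over the centers in a fixed set. Its mean is at most $1$, and its non-deterministic terms are at most $1/\lambda$. By (3), it is whp within $0.01$ of its mean. We apply this to two sets.

*Rejection.* Every center in both lists has $f_{i\ell}(x,y)\ge\theta/2$ and $\hat f_{h\ell}(y,u)\le1.1f_{h\ell}(y,u)$. Hence

$$\widehat{\mathrm{ov}}\le1.1\,\big(\mathrm{ov}(\theta/2)+0.01\big).$$

This is below $1/4$ when $\mathrm{ov}(\theta/2)<1/5$.

*Acceptance.* Every center with $f_{i\ell}(x,y)\ge\theta$ and $f_{h\ell}(y,u)\ge\theta/9$ is in both lists. The nodes meeting the first condition have $\mu$-measure at most $1/\theta$. So imposing the second condition loses at most $1/9$ of overlap. Hence

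$$\widehat{\mathrm{ov}}\ge0.9\,\big(\mathrm{ov}(\theta)-1/9-0.01\big).$$

This is at least $1/4$ when $\mathrm{ov}(\theta)\ge2/5$.

A union bound over all arguments completes the proof. ∎

### A.5 Proof of Lemma 4.3

Since $\nu\le\mu$, we may assume that $\Phi\le1$. Put $\Psi=(\chi\mu)P^{(h+1)\ell}g$ and $\gamma=\sqrt{\lambda/\Gamma}$.

Start Algorithm 1 from $\nu$. Let $\nu_i(v,\tau)$ be the mass that is still running, at node $v$ and time $\tau$, after table $i$ has been used. Here $\tau$ is a multiple of $2^i$, and $\nu_p(\cdot,0)=\nu\kappa_p$. By (R1) and the independence of the tables,

$$\mathbb E\,\nu_i(v,\tau)=(\nu Q^\tau)(v)\,\kappa_i(v). \tag{4}$$

**Step 1: densities stay bounded.** We claim that whp $\nu_i(\cdot,\tau)\le(1+\gamma)^{p-i}\Phi\mu\kappa_i$ for all $i$ and $\tau$. This holds for $i=p$. Suppose that it holds for $i+1$, with constant $\Phi'=(1+\gamma)^{p-i-1}\Phi$.

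If $\tau/2^i$ is even, the mass arrives by staying in place, and is at most $\Phi'\mu(v)\kappa_i(v)$. If $\tau/2^i$ is odd, the mass arrives through $\hat J_i$. Its conditional mean is then at most $\Phi'\mu(v)\kappa_i(v)$. By (R2), each draw contributes at most a $1/\Gamma$ fraction of this bound. So (3) proves the claim.

In particular, whp $\nu_i(\cdot,\tau)\le3\Phi\mu\kappa_i$.

**Step 2: telescoping.** For the true walk with marks, define

$$g_i(v,\tau)=\mathbb E_v\big[g(Y_{\ell-\tau})\ \big|\ \text{one of the first }2^i\text{ steps is marked}\big].$$

The Markov property gives

$$\kappa_{i+1}g_{i+1}(\cdot,\tau)=\kappa_ig_i(\cdot,\tau)+Q^{2^i}\big(\kappa_ig_i(\cdot,\tau+2^i)\big).$$

Consequently $\nu\hat W_{c,h}g-\nu P^\ell g=\sum_{i=0}^pE_i$, where

$$E_p=\nu(\hat J_p-J_p)g,\qquad E_i=\sum_\tau\nu_{i+1}(\cdot,\tau)(\hat J_i-J_i)\,g_i(\cdot,\tau+2^i)\quad(i<p).$$

Call a landing point $(v,\tau')$ *good* if $\chi_{h\ell+\tau'}(v)\ge1/10$, and *bad* otherwise. Split each $E_i$ into its good and bad parts. By (R1), (4) and Lemma 4.1(a), the bad part has negligible expected absolute value. By Markov's inequality it is negligible whp.

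**Step 3: the good part.** Let $i<p$. Condition on the tables above $i$, assuming the bound of Step 1. One draw may be used at many times $\tau$, so we bound its total contribution.

By (R2), a draw contributes at most $U/\Gamma$ to the good part, where

$$U=3\Phi\sum_{(v,\tau')\text{ good}}\mu(v)\kappa_i(v)g_i(v,\tau')$$

and $\tau'$ ranges over multiples of $2^i$ below $\ell$. The total mean of these contributions is at most $U$, because $(\mu\kappa_{i+1})J_i\le\mu\kappa_i$.

At a good point, $\mu(v)\le10\,\big((\chi\mu)P^{h\ell+\tau'}\big)(v)$. Run the true walk with marks for $\ell$ steps from the measure $(\chi\mu)P^{h\ell}$, and let $\int$ denote the integral over its paths. Then

$$U\le30\Phi\sum_{\tau'}\int\mathbf 1\big[\text{a mark in }(\tau',\tau'+2^i]\big]\,g(Y_\ell)\le30\Phi\int(\text{number of marks})\,g(Y_\ell).$$

For $t<\ell$ we have $q_{h\ell}\le q_t$, so Lemma 4.1(b) applies. It gives $U\le O(\lambda^4)\Phi\Psi+\xi$. For $i=p$, the same argument works with $U=\Phi\sum_{(v,\ell)\text{ good}}\mu(v)g(v)\le10\Phi\Psi$.

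By (3), whp each good part has absolute value at most $\gamma U$. There are $p+1=O(\lambda)$ of them, so the total error is $O(\lambda^5\gamma)\Phi\Psi+\xi$. By the choice of $\Gamma$, this is at most $\varepsilon_0\Phi\Psi+\xi$. ∎

### A.6 Proof of Lemma 4.4

Generate the ideal process from a true path $(Y_t)$ and independent uniform variables $U_t\in[0,1]$, with $X_c=Y_{c\ell}$. Step $t$ is marked when $U_t$ is at most its mark probability.

Call window $c$ *expensive* in either of two cases:

- there is no witness at $c$;
- for the chosen look-back $h$, some step $t$ of the window has $U_t\le4\lambda^2q_{h\ell}(Y_t,Y_{t+1})+1/(B\ell)$.

Every recursive call in line 3 comes from an expensive window.

The test depends only on positions and differences of times. So forgetting the history before some checkpoint can only remove witnesses, shorten the chosen look-back, and make more windows expensive. When proving upper bounds, we may therefore restart the process at any stopping time.

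A *$k$-light pair* is a pair of checkpoints $a<c$ with $f_{(c-a)\ell}(X_a,X_c)<\theta_k$. Let $T_k$ be the first checkpoint that ends such a pair. Let $C_k$ be the maximum, over all starts, of the expected number of expensive windows $c<\min\{T_k,B\}$.

Since $f\le1<\theta_0$, we have $C_0\le1$. We will prove that

$$C_k\le1+O(r)\big(\lambda^4+\lambda C_{k-1}\big). \tag{5}$$

Fix $k\ge1$ and a start $s$. Let $A_b=\{y:f_{b\ell}(s,y)\ge\theta_k\}$, so that $X_b\in A_b$ whenever $1\le b<T_k$. For $1\le b\le c$, we use two properties of the interval $[b,c]$.

- It is *supported* if $P^{*(c-b)\ell}(X_c,A_b)\ge0.9$.
- It is *diffuse* if the stationary walk, conditioned on its position at checkpoint $c$ being $X_c$, has a $(k-1)$-light pair inside $[b,c]$ with probability at least $1/2$.

Both properties depend on the path only through $X_c$. The interval $[b,b]$ is never diffuse.

**Step 1: a supported, diffuse interval passes for $(k,0)$.** Consider the reverse walk from $X_c$. The probability that a given pair $a'<c'$ in $[b,c]$ is $(k-1)$-light, and that the walk is at $y$ at checkpoint $b$, is at most

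$$\sum_{v,w}P^{*(c-c')\ell}(X_c,w)\cdot\theta_{k-1}\mu(v)\cdot P^{*(a'-b)\ell}(v,y)=\theta_{k-1}\mu(y).$$

There are at most $B^2$ pairs, and $B^2\theta_{k-1}=B^3\theta_k$. So the endpoints of the reverse paths that contain a light pair form a measure bounded by

$$\min\big\{P^{*(c-b)\ell}(X_c,y),\ B^3\theta_k\mu(y)\big\}.$$

This measure has mass at least $1/2$, of which at most $0.1$ lies outside $A_b$. Thus $\mathrm{ov}(\theta_k)\ge2/5$, and the test accepts.

**Step 2: there are few unsupported intervals.** Fix $e\le B$ and a class $i$. Scan the stationary walk backward from checkpoint $e$. On reaching a checkpoint $c$ that ends an unsupported class-$i$ interval $[b,c]$, select one such interval by a fixed rule, and continue the scan from $b$.

At each selection, the conditional probability that $X_b\in A_b$ is below $0.9$. Suppose that $[1,e]$ contains $2\lambda$ non-overlapping unsupported intervals of class $i$. Each of their right endpoints lies in $(b,c]$ for some selected $[b,c]$. By A.1, at least $\lambda$ intervals are then selected. The probability that this happens while $X_b\in A_b$ for all $1\le b\le e$ is at most $0.9^\lambda$.

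Change the start to $s$, and take a union bound over $e$ and $i$. Whp, fewer than $r$ non-overlapping unsupported intervals end before $\min\{T_k,B\}$.

**Step 3: epochs.** Charge $1$ for window $0$, and start the first *epoch* at checkpoint $1$. An epoch starting at $b$ ends at the first $c>b$ at which one of the following holds:

- the interval $[b,c]$ is unsupported;
- the interval $[b,c]$ passes for $(k,0)$, and fewer than $r$ earlier epochs have passed.

The next epoch starts at $c$. By Step 2, the expected number of epochs that start before $\min\{T_k,B\}$ is $O(r)$. Epochs start at stopping times, so it suffices to bound the conditional expected cost of one epoch.

Let the epoch start at $b$. We split its windows $c$ according to whether $[b,c]$ is diffuse.

**Step 4: diffuse windows.** The epoch has not ended at $c$, so $[b,c]$ is supported. By Step 1, it passes. Since the epoch nevertheless continues, $r$ earlier epochs have passed. Thus $(k,0,b)$ is a witness, and the chosen look-back satisfies $h\ge c-b\ge1$.

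For a step $t$ in window $c$, we have $0\le t-(b+1)\ell\le h\ell$. Hence $q_{h\ell}\le q_{t-(b+1)\ell}$. Apply Lemma 4.1(b) to the walk from checkpoint $b+1$. The expected number of expensive diffuse windows in the epoch is $O(\lambda^4)$.

**Step 5: non-diffuse windows.** Call $c\in[b,b+B]$ non-diffuse if $[b,c]$ is not diffuse. Let $\sigma_1=b$. Let $\sigma_i'$ be the first checkpoint such that $[\sigma_i,\sigma_i']$ contains a $(k-1)$-light pair. Let $\sigma_{i+1}$ be the first non-diffuse checkpoint at or after $\sigma_i'$.

The stretches $[\sigma_i,\sigma_i')$ cover all non-diffuse windows. By restarting at $\sigma_i$, each stretch has expected cost at most $C_{k-1}$.

To count the stretches, scan a stationary walk backward from checkpoint $b+B$. Wait for a non-diffuse checkpoint. Then wait until a whole $(k-1)$-light pair has been traversed, and repeat. By the definition of non-diffuse, each wait for a light pair succeeds within $[b,b+B]$ with conditional probability below $1/2$.

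If $\sigma_{i+1}$ exists, this greedy scan succeeds at least $i$ times. Indeed, by induction, its $y$-th non-diffuse checkpoint is at or after $\sigma_{i+2-y}$. So from any position at checkpoint $b$, the probability that $\sigma_{i+1}$ exists is at most $N^52^{-i}$. The expected number of stretches is therefore $O(\lambda)$. This proves (5).

**Step 6: conclusion.** Since $r=O(\lambda^2)$, (5) gives $C_K=\lambda^{O(K)}$. A fixed pair is $K$-light with probability at most $\theta_K\|\mu\|_1\le B^{-3}$, so $\Pr[T_K\le B]\le1/B$. The expected total number of expensive windows is thus at most $C_K+1$.

Let $C'=\lambda^{O(K)}$ be an integer with $C'\ge2(C_K+1)$. Restart after every $C'$ expensive windows, and apply Markov's inequality each time. The total exceeds $\lambda C'$ with probability at most $2^{-\lambda}$. Take $C=\lambda C'+1$, which also counts the call in line 4. ∎

### A.7 Proof of Lemma 4.5

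**The number of calls.** One run of the one-level process uses each table at most once. By (R1), its law averaged over the tables is that of the ideal process. The claim follows from Lemma 4.4, Markov's inequality, and a union bound over $s$ and $t$.

For accuracy, fix a history $\omega=(X_0,\dots,X_a)$. Let $\Pr_\omega$ be the law of the one-level process continued from $\omega$, given the tables. Up to checkpoint $c$, this law depends only on the tables of windows $a,\dots,c-1$.

**Step 1: hops nearly preserve density bounds.** Let $F$ be a fixed event determined by $X_a,\dots,X_b$. For $c\ge b$, put $\nu_c(u)=\Pr_\omega[F,\,X_c=u]$, and let $\phi_c$ be its maximum density.

Split $\nu_c$ according to the look-back chosen at $c$. The part with no witness moves exactly by $P^\ell$. To each other part, apply Lemma 4.3 with $\chi\equiv1$ and $g$ the indicator of a node. Whp,

$$\nu_{c+1}\le\nu_cP^\ell+B(\varepsilon_0\phi_c+\xi)\mu .$$

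Put $\varepsilon_1=2B^2\varepsilon_0\le1/(100B)$. Induction on $c$ gives $\phi_c\le2\phi_b+\xi$ and

$$\nu_c\le\nu_bP^{(c-b)\ell}+(\varepsilon_1\phi_b+\xi)\mu . \tag{6}$$

**Step 2: (W2) forces low density.** Fix $k$, and put $\bar\theta=B^3\theta_k$. Call $[b,c]$ *spread* if

$$\sum_y\min\big\{P^{*(c-b)\ell}(X_c,y),\ \bar\theta\mu(y)\big\}\ge\tfrac15 .$$

This property depends on the path only through $X_c$. By (2), every interval that passes for $(k,a)$ is spread.

Suppose that $X_c=u$ makes $[b,c]$ spread, and that $\nu\le\phi\mu$ has mass at most $1$. Split $P^{*(c-b)\ell}(u,\cdot)$ into the minimum above and a remainder of mass at most $4/5$. This gives

$$\frac{(\nu P^{(c-b)\ell})(u)}{\mu(u)}=\sum_yP^{*(c-b)\ell}(u,y)\frac{\nu(y)}{\mu(y)}\le\bar\theta+\tfrac45\phi . \tag{7}$$

Fix a class. Let $F_{i,c}$ be the event that $[a,c]$ contains $2i$ non-overlapping spread intervals of that class. Define

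$$\Phi_{i,c}=\max_u\frac{\Pr_\omega[F_{i,c},\,X_c=u]}{\mu(u)},\qquad\Phi_i=\max_c\Phi_{i,c}.$$

We have $\Phi_0\le1$, and $\Phi_{i,a}=0$ for $i\ge1$. Consider the event that $F_{i,c}$ holds and $X_c=u$. There are two cases, determined by $u$ and $c$.

- No spread interval of the class inside $[a,c]$ ends at $c$. Then $F_{i,c-1}$ holds.
- Some such interval $[b,c]$ exists. Then $F_{i-1,b}$ holds, by A.1.

Whp, (6) holds for all the events $F_{i,b}$. Together with (7), it yields

$$\Phi_{i,c}\le\max\Big\{(1+\varepsilon_1)\Phi_{i,c-1},\ \ \bar\theta+\big(\tfrac45+\varepsilon_1\big)\Phi_{i-1}\Big\}+\xi .$$

Unrolling this over at most $B$ checkpoints gives $\Phi_i\le0.9\,\Phi_{i-1}+2\bar\theta$. Here we used $\bar\theta\ge N^{-O(1)}$ to absorb $\xi$. Hence

$$\Phi_\lambda\le0.9^\lambda+20\bar\theta\le21\bar\theta .$$

Condition (W2) implies $F_{\lambda,c}$ for some class. Summing over the classes shows that whp, for all $c$ and $u$,

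$$\Pr\nolimits_\omega\big[\text{(W2) holds for }(k,a)\text{ at }c,\ X_c=u\big]\le B^4\theta_k\,\mu(u). \tag{8}$$

**Step 3: the error of one window.** Fix $s,t,z$, and let $g_c(u)=P^{t-c\ell}(u,z)$. Let $G_c$ be the expectation of $g_c(X_c)$ in the one-level process, given the tables. Then $G_0=P^t(s,z)$, and $G_{\lfloor t/\ell\rfloor}$ is the probability of returning $z$.

For a triple $(k,a,b)$ and a history $\omega$ ending at checkpoint $a$, let

$$\nu(u)=\Pr\nolimits_\omega\big[X_c=u,\ (k,a,b)\text{ is the witness chosen at }c\big].$$

Windows without a witness are exact, so

$$G_{c+1}-G_c=\sum_{k,a,b}\ \sum_\omega\Pr[\omega]\ \nu\big(\hat W_{c,c-b}-P^\ell\big)g_{c+1}. \tag{9}$$

Let $\chi$ be the indicator of $\{y:f_{(b-a)\ell}(X_a,y)\ge\theta_k/2\}$. We check the three inputs of Lemma 4.3.

- By (W1) and (2), $\nu$ is supported on $\{\chi_{(c-b)\ell}\ge1/5\}$.
- By (8), whp $\nu\le B^4\theta_k\mu$.
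- Since $\chi\mu\le(2/\theta_k)P^{(b-a)\ell}(X_a,\cdot)$, we have $(\chi\mu)P^{(c-b+1)\ell}g_{c+1}\le2g_a(X_a)/\theta_k$.

The measure $\nu$ is independent of the tables of window $c$. So for each fixed $\omega$, whp

$$\big|\nu(\hat W_{c,c-b}-P^\ell)g_{c+1}\big|\le2\varepsilon_0B^4g_a(X_a)+\xi .$$

When this bound fails, the left side is still at most $1$. The failure event depends only on the tables of windows $a,\dots,c$, while $\Pr[\omega]$ depends only on earlier tables. Hence the failures contribute a negligible amount to (9) in expectation. No union bound over histories is needed.

There are at most $KB^2$ triples, and $\sum_\omega\Pr[\omega]\,g_a(X_a)=G_a$. Therefore

$$|G_{c+1}-G_c|\le2KB^6\varepsilon_0\max_aG_a+\Xi_c,$$

where $\Xi_c\ge0$ has negligible expectation.

**Step 4: summing over windows.** Put $\Xi=\sum_c\Xi_c$. For every $c$,

$$|G_c-G_0|\le\tfrac{\varepsilon'}2\max_aG_a+\Xi .$$

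It follows that $\max_aG_a\le2G_0+2\Xi$, and hence $|G_c-G_0|\le\varepsilon'G_0+2\Xi$. Markov's inequality and a union bound over $s,t,z$ complete the proof. ∎

### A.8 Proofs of Theorems 1.2 and 1.3

Use $D=\lceil\log_BL\rceil$ levels. Both $D$ and $K$ are $O(\log N/\log B)$, so

$$(2C)^D=\exp\!\Big(O\Big(\frac{\log^2N\,\log\log N}{\log^2B}\Big)\Big)=B^{O(1)}.$$

Set $\varepsilon'=\varepsilon/(16(2C)^D)$. Then $\Gamma=B^{O(1)}/\varepsilon^2$. Whp, the sketches, the tests and the conclusion of Lemma 4.5 are correct at every level. Fix such an index.

**Accuracy.** We use the usual composition argument [9]. Suppose that a procedure makes at most $C$ adaptive calls with fresh randomness, and that we replace the law $p$ of each call by an $(e,\eta)$-close law $p'$. Then the two output laws are $(Ce,C\eta)$-close.

To see this, note that $\min\{p,\exp(e)p'\}$ has mass at least $1-\eta$. Using this sub-measure in every call retains mass at least $1-C\eta$ of the first law on transcripts. The retained part is at most $\exp(Ce)$ times the second law. The other direction is symmetric.

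Suppose now that $\mathrm{Walk}(j-1,s,t)$ is $(e_{j-1},\eta_{j-1})$-close to $P^t(s,\cdot)$ for all $s,t$. We start from $e_0=\eta_0=0$. By Lemma 4.5, the one-level process with the budget imposed is $(2\varepsilon',\xi)$-close to the true law. Composition gives

$$e_j\le Ce_{j-1}+2\varepsilon',\qquad\eta_j\le2C\eta_{j-1}+\xi .$$

Thus $e_D\le\varepsilon/4$ and $\eta_D$ is negligible. By A.2, this proves the accuracy claim of Theorem 1.2.

**Size and preprocessing.** Each level stores $B^2(p+1)$ hop tables, the test structure, and alias tables for the $B$ matrices $P-Q_h$. In total this is $(m+n/\varepsilon^2)B^{O(1)}$ words. By Section 3, A.2, A.3 and Lemma 4.2, the expected construction time is $(m+n/\varepsilon^2)LB^{O(1)}$.

**Query time.** One invocation performs at most $KB^3$ tests, and checks (W2) by greedy interval scheduling. Its own work is therefore $B^{O(1)}$. There are at most $(2C)^D=B^{O(1)}$ invocations. Since $B^{O(1)}=\Lambda$, Theorem 1.2 follows. ∎

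**Theorem 1.3.** Build alias tables for $w$ and $x$. Draw $t\sim w$ and $s\sim x$, and query the index. Closeness is preserved under mixtures, so the resulting law $\tilde\pi$ is $(1/100,\delta/100)$-close to $\pi$. In particular,

$$|\tilde\pi(v)-\pi(v)|\le0.03\max\{\pi(v),\delta\}.$$

Return the empirical distribution of $O(\log N/\delta)$ independent draws. By (3) and a union bound, with probability at least $1-1/N$ it is within $0.07\max\{\pi(v),\delta\}$ of $\tilde\pi(v)$ at every node. ∎

### A.9 Proof of Theorem 5.1

Set

$$h=\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad \ell=\Big\lfloor\min\Big\{L-2,\ \frac m{1000S},\ \frac{m\delta}{10}\Big\}\Big\rfloor,\qquad g=\Big\lfloor\frac m{10h\ell}\Big\rfloor .$$

**The graph.** A *ladder* has $\ell+1$ layers of two nodes. Consecutive layers are joined by two directed edges, which are straight or crossed according to an independent random bit. The two last nodes have self-loops. The ladder also has three entry nodes. Two of them point to its upper first node, and one points to its lower first node.

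The graph has $g$ sources. Each points to all entry nodes of its own $h$ ladders. It has at most $gh(2\ell+8)\le m$ edges, and $R=gh\ge m/(20\ell)\ge50S$ ladders. A probe reveals at most one of the random bits.

After $L$ steps from a source, the two last nodes of each of its ladders have probabilities $2/(3h)$ and $1/(3h)$. Both exceed $\delta$, and the parity of the ladder's bits determines which node has the larger value. Comparing the two estimates thus recovers that parity with probability at least $0.98$.

**The contradiction.** Suppose that every query makes at most $h\ell/200$ probes in expectation. Run the queries for all $g$ sources. By Markov's inequality, with probability at least $3/4$ both of the following hold:

- at most $R/10$ parities are wrong;
- at most $R/10$ ladders have all their bits probed.

Now fix the coins of the queries and one possible content of the index. The queries become a decision tree on the bits. At a leaf with at most $R/10$ fully probed ladders, the other parities are independent and uniform. By Hoeffding's inequality, at most $R/10$ of them are wrong with probability at most $e^{-R/5}$.

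A union bound over the $2^S$ contents gives

$$\tfrac34\le2^Se^{-R/5}\le2^Se^{-10S},$$

which is false. So some query makes $\Omega(h\ell)=\Omega(\min\{L/\delta,\ m/(S\delta),\ m\})$ probes in expectation. ∎
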